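\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Standing Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Extrapolation Horizon of Tempered Posteriors\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
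\maketitle

\begin{abstract}
Tempered posterior expectations are analytic in the inverse temperature $t$, so in principle a sampler can stop before $t=1$ and extrapolate.
We determine how early it can stop, for Bayesian logistic regression with Gaussian covariates and sample size proportional to the dimension $d$.
In high dimension, the posterior mean can be recovered to accuracy $\epsilon$ from polynomially many (in $1/\epsilon$) draws at $t\le 1-\Delta$ if and only if $\Delta=O(1/\sqrt{\log(1/\epsilon)})$.
This horizon does not depend on $d$, whereas that of importance sampling shrinks as $d^{-1/2}$.
The reason is that, uniformly in $d$, the tempering path has Gevrey regularity of order exactly $3/2$, and so is not uniformly analytic.
Indeed, although the posterior is strongly log-concave, the normalising constant has complex zeros within $O(1/\sqrt{\log d})$ of every fixed temperature.
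The same regularity shows that the posterior distribution itself can be extrapolated, and that $O(\log^{3/2}d)$ temperatures suffice for thermodynamic integration.
\end{abstract}

\section{Introduction}
\label{sec: intro}

Tempering joins a prior $p_0$ to a posterior $p_1$ through the distributions $p_t\propto p_0L^t$, where $L$ is the likelihood.
It is the basis of annealed importance sampling \citep{neal}, sequential Monte Carlo \citep{dau} and thermodynamic integration \citep{gelman}.
\citet{xi} proved that, under weak conditions, the tempered expectation $t\mapsto\E_t[f]$ is analytic on $[0,1]$.
Its value at $t=1$ is therefore determined by its values on any shorter interval, and their method ELATE exploits this by fitting a regression model to the output of a sampler.
They also pointed out that analyticity permits exponentially accurate thermodynamic integration, and they asked whether distributions, as well as expectations, can be extrapolated.

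How much of the path can be left out in practice is a quantitative question.
If a function is holomorphic and bounded on a complex neighbourhood of $[0,1]$ of fixed size, then it can be extrapolated across any fixed gap to accuracy $\epsilon$ from data of accuracy $\epsilon^{O(1)}$; see \citet{demanet}, \citet{trefethen} and \citet[Lemma 7]{yin}.
Analyticity alone says nothing about the size of the neighbourhood, which might collapse as the dimension $d$ grows.
Yet high dimension is where extrapolation has most to offer, since the alternative of reweighting the samples \citep{gramacy} typically bridges a gap of order only $d^{-1/2}$.

We answer this question for logistic regression, the model used by \citet{xi} for their high-dimensional experiment, under the standard idealisation of Gaussian covariates and a sample size proportional to $d$.
The widest gap across which the posterior mean can be extrapolated to accuracy $\epsilon$, at a cost polynomial in $1/\epsilon$, is of order
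\[
1/\sqrt{\log(1/\epsilon)} .
\]
Polynomial extrapolation attains this horizon in every dimension, and for large $d$ no estimator does better, however it selects its temperatures.
Behind this result lies an exact order of smoothness: uniformly in $d$, the $k$th derivative of the path grows like $(k!)^{3/2}$, where a uniformly analytic path would have $k!$.
The loss of analyticity is visible in the complex plane, where zeros of the normalising constant approach every point of $(0,1]$.
The upper bound holds for coupled samples and not just for their expectations, which answers the question about distributions for this model.

Several lines of earlier work are related.
Zero-free regions of fixed size underlie the interpolation method of \citet{barvinokbook}.
They are known for Gaussian integrals with weak and sparse interactions \citep{barvinok} and for mean-field spin glasses at high temperature with no external field \citep{bencs}; our results show that strong log-concavity does not supply one.
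Zeros that approach the real axis because of rare features of the disorder go back to \citet{griffiths}, and zeros in spin glasses have been studied by numerical and replica methods \citep{matsuda,takahashi}.
We are not aware of an earlier result of this kind for a log-concave regression posterior.
Our proofs use the cavity, or leave-one-out, method \citep{talagrand,elkaroui}, which \citet{saenz} applied to posterior marginals of generalised linear models at a single temperature, and which \citet{ma} applied along the trajectory of an algorithm.
For the upper bound we combine it with complex Langevin dynamics \citep{parisi} and the pseudoanalytic extensions of \citet{dynkin}.

\Cref{sec: theory} states our results on regularity, and \Cref{sec: horizon} gives their consequences for extrapolation.
\Cref{sec: discuss} describes what remains open.
All proofs are in \Cref{app: proofs}.

\section{Regularity of Tempered Posteriors in High Dimension}
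\label{sec: theory}

Let $\sigma(u):=1/(1+e^{-u})$ and $\gamma:=\mathcal N(0,I_d/d)$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{assumption}
\label{ass: stand}
Fix $\alpha>0$ and let $n=\lceil\alpha d\rceil$.
The prior is $p_0=\mathcal N(0,I_d)$.
The true parameter $x^\star\sim p_0$ and the covariates $z_1,\dots,z_n\sim\gamma$ are independent.
Given these, the labels $y_i\in\{-1,1\}$ are independent with $\P(y_i=1)=\sigma(z_i^\top x^\star)$.
\end{assumption}

\noindent Let $A$ be the matrix with rows $a_i^\top$, where $a_i:=y_iz_i$.
The objects of interest are
\[
\ell(x):=\sum_{i=1}^n\log\sigma(a_i^\top x),\quad Z(t):=\int e^{t\ell}p_0\,\dd x,\quad p_t:=\frac{e^{t\ell}p_0}{Z(t)},\quad m(t):=\E_t[X],
\]
where $\E_t$ is expectation over $X\sim p_t$ with the data held fixed.
The function $Z$ is entire.
The event $\cG:=\{\|A\|\le\Lambda\}$, with $\Lambda:=3+\sqrt\alpha$, has probability at least $1-e^{-d/2}$, and every moment of $\|A\|$ is bounded uniformly in $d$ \citep[Theorem II.13]{davidson}.
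Errors are measured by
\[
\|V\|_*:=\big(d^{-1}\,\E[\,|V|^2\,1_{\cG}\,]\big)^{1/2},
\]
where $\E$ averages over the data and any simulation.
For a vector in $\R^d$ this is the root mean square size of a coordinate.
The letters $c,C$ denote positive constants that may change from line to line, and that depend only on $\alpha$ and, when it appears, on a fixed temperature $T$.

It is useful to have a conjugate model for comparison:

\begin{example}[Gaussian linear model]
\label{ex: gauss}
If $\ell(x)$ is replaced by $-\frac12|y-Ax|^2$, then $m(t)=t(I+tA^\top A)^{-1}A^\top y$.
On $\cG$ this is holomorphic for $\re t>-1/(2\Lambda^2)$, where it satisfies $|m(t)|\le2\Lambda|t||y|$.
When $|y|=O(\sqrt d)$, the path $m/\sqrt d$ is therefore analytic uniformly in $d$, and it can be extrapolated across any fixed gap at polynomial cost.
\end{example}

\noindent Logistic regression behaves differently.
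To treat samples and expectations together, run the Langevin diffusion at every temperature with one starting point $X_0\sim p_0$ and one Brownian motion $B$, both independent of the data:
\begin{align}
\dd X_\tau(t)=\{-X_\tau(t)+t\nabla\ell(X_\tau(t))\}\,\dd\tau+\sqrt2\,\dd B_\tau . \label{eq: langevin}
\end{align}
The law of $X_\tau(t)$ given the data converges to $p_t$ as the time $\tau\to\infty$.

\begin{theorem}[Dimension-free regularity]
\label{thm: gevrey}
For all $d\ge1$, $k\ge1$, $t\in[0,1]$ and $\tau\ge0$,
\[
\|\partial_t^kX_\tau(t)\|_*+\|m^{(k)}(t)\|_*+d^{-1/2}\|\partial_t^k\E_t[\ell]\|_*\le C^k(k!)^{3/2}.
\]
The bound on $m^{(k)}$ is false, for every $C$, if $3/2$ is replaced by a smaller exponent.
\end{theorem}

\noindent In other words, the path has Gevrey order $3/2$ uniformly in $d$, while analytic functions are those of order $1$.
For each fixed $d$ the path is still analytic, but its singularities close in on the real axis:

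\begin{theorem}[Zeros approach every temperature]
\label{thm: zeros}
Fix $T\in(0,1]$.
With probability tending to one as $d\to\infty$, the function $Z$ has a complex zero within distance $C/\sqrt{\log d}$ of $T$.
On this event, the Taylor series of $\E_t[\ell]=Z'(t)/Z(t)$ at $T$ has radius of convergence at most $C/\sqrt{\log d}$.
\end{theorem}

The following picture is only heuristic, but it explains the exponents.
The $i$th observation contributes to $Z(t)$ a factor close to $\Psi(h_i(t))$, where $h_i(t)$ is its leave-one-out linear predictor and $\Psi$ is an entire function with complex zeros.
Because the \emph{direction} of $m(t)$ turns as $t$ varies, the velocity $h_i'(t)$ has a Gaussian component independent of $h_i(t)$.
A fraction $e^{-\Theta(V^2)}$ of the observations thus has velocity of order $V$, and these can put zeros at distance $1/V$ from the real axis.
The largest velocity is of order $\sqrt{\log d}$, and $\sup_V k!\,V^ke^{-V^2}$ is of order $(k!)^{3/2}$, up to exponential factors.

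\begin{remark}[Zeros of the moment generating function]
The elementary proof of Theorem~1 in \citet{xi} takes the moment generating function of $\ell$ to have no complex zeros, and deduces that a single Taylor series converges on all of $[0,1]$.
Our model satisfies their hypotheses at $t=1$ with $f=\ell$, and there the moment generating function is $Z(1+z)/Z(1)$, so \Cref{thm: zeros} shows that this step fails.
Their second proof of analyticity, by complex differentiation, does not use it.
\end{remark}

\begin{remark}[Other likelihoods]
The upper bound in \Cref{thm: gevrey} uses only two features of the model.
The function $(\log\sigma)'$ is non-increasing on $\R$ and extends to a bounded holomorphic function on a strip, and, given $x^\star$, the $a_i$ are independent with a bounded density relative to $\gamma$.
\end{remark}

\section{The Extrapolation Horizon}
\label{sec: horizon}

Suppose that simulation is restricted to $t\le1-\Delta$.
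The extrapolation rule that we analyse is Lagrange's: for $\Delta\le1/2$ and $J\ge1$, approximate $F(1)$ by $\sum_{j=0}^Jw_jF(t_j)$, where
\begin{align}
t_j:=1-\Delta\Big(1+\frac jJ\Big),\qquad w_j:=\prod_{0\le k\le J,\;k\ne j}\frac{J+k}{k-j}. \label{eq: rule}
\end{align}

\subsection{Extrapolation of Expectations}

To prove that this rule has the best possible horizon, we compare it with all methods that post-process exact draws.

\begin{definition}[Extrapolation risk]
\label{def: risk}
Let $N\ge1$ and $\Delta\in(0,1]$.
For $j=1,\dots,N$, an estimator selects a temperature in $[0,1-\Delta]$ on the basis of what it has seen so far.
It then receives a fresh draw $X_j$ from the corresponding tempered posterior, together with the vector $AX_j$.
Finally it returns $\hat m\in\R^d$.
Let $R_d(N,\Delta)$ be the infimum of $\|\hat m-m(1)\|_*$ over all such estimators, which may be randomised.
\end{definition}

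\noindent The vector $AX_j$ determines $\ell(X_j)$.
The definition therefore covers importance weights, temperatures selected by effective sample size, and the gradient data and fitted hyperparameters of ELATE, when these are computed from exact draws.

\begin{theorem}[Cost of extrapolation]
\label{thm: risk}
\leavevmode
\begin{enumerate}
\item[(i)] For all $d$, $N$ and $\Delta$, we have $R_d(N,\Delta)\le C\big(e^{-c/\Delta^2}+N^{-1/10}\big)$.
\item[(ii)] If $\log N+\Delta^{-2}\le c\log d$, then $R_d(N,\Delta)\ge\exp\big\{-C\big(\Delta^{-1}\sqrt{\log N}+\Delta^{-2}\big)\big\}$.
\end{enumerate}
\end{theorem}

\noindent When $\log N$ is of order $\Delta^{-2}$, both bounds are $\exp\{-\Theta(\Delta^{-2})\}$.
Some restriction on $N$ is needed in (ii), because $d$ draws reveal $A$.
For a fixed gap and small $\epsilon$, part (ii) shows that accuracy $\epsilon$ in the limit $d\to\infty$ requires at least $\exp\{c\Delta^2\log^2(1/\epsilon)\}$ draws.
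Thus the polynomial rate of \Cref{ex: gauss} is lost at every fixed gap, however small.
Together, the two bounds locate the horizon:

\begin{corollary}[The horizon]
\label{cor: horizon}
Fix $K\ge11$, and let $\Delta_d(\epsilon)$ be the supremum of the gaps $\Delta$ for which $R_d(\lceil\epsilon^{-K}\rceil,\Delta)\le\epsilon$.
There are $\epsilon_K,C_K>0$, depending only on $\alpha$ and $K$, such that
\[
\frac{c}{\sqrt{\log(1/\epsilon)}}\le\Delta_d(\epsilon)\le\frac{C_K}{\sqrt{\log(1/\epsilon)}}\qquad\text{for all }\epsilon\le\epsilon_K\text{ and }d\ge\epsilon^{-C_K}.
\]
\end{corollary}

\begin{remark}[Comparison with importance sampling]
\label{rem: is}
With probability tending to one, $\mathrm{KL}(p_1\,\|\,p_{1-\Delta})\ge cd\Delta^2$ for all $\Delta$ (see \Cref{app: corollaries}).
Reweighting from $p_{1-\Delta}$ to $p_1$ therefore retains at most a fraction $e^{-cd\Delta^2}$ of the effective sample size; see also \citet{chatterjee}.
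At the horizon in \Cref{cor: horizon} its cost is exponential in $d$, while the cost of extrapolation does not depend on $d$.
\end{remark}

\subsection{Extrapolation of Distributions}

Applying \eqref{eq: rule} to the densities $p_{t_j}$ would produce a signed measure.
We apply it instead to the coupled states in \eqref{eq: langevin}, much as \citet{pages} shares Brownian increments when extrapolating in the step size of an Euler scheme.
Let $W_2$ denote the quadratic Wasserstein distance.

\begin{corollary}[Extrapolated samples]
\label{cor: samples}
There is $c_1\in(0,1/4]$, depending only on $\alpha$, with the following property.
If $J:=\lfloor c_1/\Delta^2\rfloor\ge1$, and $\hat p_\tau$ is the law of $\sum_{j=0}^Jw_jX_\tau(t_j)$ given the data, then for all $d$ and $\tau$,
\[
\|W_2(\hat p_\tau,p_1)\|_*\le e^{-c_1/\Delta^2}+Ce^{-\tau}.
\]
\end{corollary}

\noindent So a fixed linear combination of $O(\log(1/\epsilon))$ diffusions, none of which targets the posterior, is a posterior sample up to error $\epsilon$ per coordinate.

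\subsection{Thermodynamic Integration}

Thermodynamic integration applies a quadrature rule to $\log Z(1)=\int_0^1\E_t[\ell]\,\dd t$.
By \Cref{thm: zeros}, the integrand has no dimension-free domain of analyticity on which to base an error bound.
Nevertheless, very few nodes are needed:

\begin{corollary}[Number of temperatures]
\label{cor: thermo}
For each $\epsilon\in(0,1/2)$ there is a quadrature rule with positive weights and at most $C\log^{3/2}(d/\epsilon)$ nodes, not depending on the data, whose error $\mathcal E$ for the integrand $\E_t[\ell]$ satisfies $\E[\mathcal E^21_\cG]\le\epsilon^2$.
\end{corollary}

\section{Discussion}
\label{sec: discuss}

For a standard high-dimensional model, extrapolation crosses gaps that reweighting can cross only at exponential cost, and it does so for samples as well as for expectations.
It does not, however, inherit the guarantees enjoyed by analytic functions.
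This suggests that a Gevrey class may be a more faithful regression model for high-dimensional tempered expectations than a class of analytic functions.

Our lower bound concerns what can be learned from tempered draws.
It is not a hardness result for sampling, since a log-concave posterior can be sampled directly.
It is also specific to logistic regression with a Gaussian design, and \Cref{cor: samples} does not account for time discretisation.

Two questions are left open.
When $\log N$ is much larger than $\Delta^{-2}$ the bounds in \Cref{thm: risk} do not match.
We conjecture that the upper bound is the correct one, so that as $d\to\infty$ an error $e^{-\Theta(1/\Delta^2)}$ persists for every fixed $N$.
We have also not proved that $Z$ is free of zeros within $c/\sqrt{\log d}$ of $[0,1]$, which would show that \Cref{thm: zeros} is sharp.

\clearpage
\appendix

\section{Proofs}
\label{app: proofs}

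\Cref{app: technical} collects the technical lemmas.
The three theorems are proved in \Cref{app: gevrey,app: zeros,app: risk}, and the corollaries in \Cref{app: corollaries}.
The optimality of the exponent $3/2$ is deduced from \Cref{thm: risk} at the end of \Cref{app: risk}.

Throughout, $\beta(u):=(\log\sigma)'(u)=1/(1+e^u)$, scalar functions act on vectors coordinatewise, and $\xi$ is a standard normal variable.
The symbol $\E_\gamma$ denotes expectation over $a\sim\gamma$ with everything else fixed.
Given $x^\star$, the $a_i$ are independent, with density $2\sigma(a^\top x^\star)\le2$ relative to $\gamma$.
We write $\kappa(a):=1/\{2\sigma(a^\top x^\star)\}$ for the weight that converts this law back to $\gamma$.
Since $\kappa(a)\le e^{|a^\top x^\star|}$, each moment of $\kappa(a_i)$ is bounded uniformly when $|x^\star|^2\le2d$, an event whose probability tends to one.

\subsection{Technical Lemmas}
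\label{app: technical}

\subsubsection{Perturbing the Temperature and the Data}

For any matrix $M$ with $d$ columns and at most $n$ rows, define $\ell$, $p_t$, $Z$ and $m$ with $M$ in place of $A$, and set
\[
\mu(t):=\E_t[\nabla\ell]=M^\top\E_t[\beta(MX)],\qquad v(t):=d^{-1}\operatorname{tr}\Cov_t(X).
\]
Then $|\mu(t)|\le\sqrt n\|M\|$, and integration by parts gives $m(t)=t\mu(t)$.
For $t\in[0,1]$, the Hessian of $-\log p_t$ lies between $I$ and $(1+\|M\|^2/4)I$.
The Cram\'er--Rao inequality and the Poincar\'e inequality for strongly log-concave densities \citep{bakry} therefore give
\begin{align}
(1+\|M\|^2/4)^{-1}\,|\E_t\nabla f|^2\le\Var_t(f)\le\E_t|\nabla f|^2. \label{eq: poincare}
\end{align}
In particular $\Cov_t(X)\preceq I$, and $c\le v(t)\le1$ when $\|M\|\le\Lambda$.

\begin{lemma}[Stability]
\label{lem: stable}
Let $t,t'\in[0,1]$.
\begin{enumerate}
\item[(i)] Draws from $p_t$ and $p_{t'}$ can be coupled to lie within $|t-t'|\sqrt n\|M\|$ almost surely.
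If $\|M\|\le\Lambda$, then $m/\sqrt d$, $\mu/\sqrt d$ and $v$ are $C$-Lipschitz on $[0,1]$.
\item[(ii)] Appending a row $a^\top$ to $M$ changes $\mu(t)$ by at most $|a|$, and $v(t)$ by at most $2|a|/\sqrt d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Couple the two Langevin diffusions synchronously.
Each contracts at unit rate, and their drifts differ by at most $|t-t'|\sqrt n\|M\|$ in (i) and $t|a|$ in (ii).
The same bounds then hold for the distance between the diffusions, and hence for a coupling of their limits.
Both $m$ and $\sqrt{dv}$ change by at most this distance.
For $\mu$, use in (i) that $\nabla\ell$ is $\|M\|^2/4$-Lipschitz, and in (ii) that $\mu=m/t$, with continuity at $t=0$.
\end{proof}

The effect of one observation is described by the functions
\[
\Psi_{t,v}(h):=\E[\sigma(h+\sqrt v\xi)^t],\qquad \phi_{t,v}(h):=\frac{\E[(\beta\sigma^t)(h+\sqrt v\xi)]}{\Psi_{t,v}(h)}\in(0,1),
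\]
which satisfy $\partial_h\log\Psi_{t,v}=t\phi_{t,v}$.
For $t,v\in[0,1]$, both $\phi$ and $\log\Psi$ have bounded derivatives in $h$ and $v$.
This is because $\partial_v=\frac12\partial_h^2$ on each expectation, and the first two derivatives of $\sigma^t$ and $\beta\sigma^t$ are bounded by $C\sigma^t$.
Also $\partial_t\phi$ is bounded, being the covariance of the Lipschitz functions $\beta$ and $\log\sigma$ under a strongly log-concave law.
We abbreviate
\[
H(t):=a^\top\mu(t),\qquad G_t(h):=\log\Psi_{t,v(t)}(th),\qquad F_t(h):=h+v(t)\phi_{t,v(t)}(th).
\]
Under $\E_\gamma$, the process $H$ is centred Gaussian with covariance $\mu(t)^\top\mu(t')/d$.
The next lemma is a standard cavity estimate \citep[cf.][]{talagrand,saenz}, with an error that is uniform as $t\downarrow0$.

\begin{lemma}[One more observation]
\label{lem: cavity}
Let $\|M\|\le\Lambda$ and $t\in(0,1]$.
Let $Z^+$ and $\mu^+$ correspond to $M$ with the row $a^\top$ appended.
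Then
\[
\E_\gamma\big|\log Z^+(t)-\log Z(t)-G_t(H(t))\big|+\E_\gamma\big|a^\top\mu^+(t)-F_t(H(t))\big|\le Cd^{-1/8}.
\]
\end{lemma}
\begin{proof}
Drop the argument $t$, and put $u:=a^\top(X-m)$ for $X\sim p_t$, so that $a^\top X=tH+u$.
Let
\[
\varphi_1(h,u):=\sigma(th+u)^t,\qquad\varphi_2(h,u):=u\,\{\sigma(th+u)^t-1\}/t .
\]
Since $\E_t[u]=0$, we have exactly
\[
Z^+/Z=\E_t[\varphi_1(H,u)],\qquad a^\top\mu^+=H+\E_t[\varphi_2(H,u)]/\E_t[\varphi_1(H,u)].
\]
Replacing $\E_t[\varphi_j(H,u)]$ by $\bar\varphi_j(H)$, where $\bar\varphi_j(h):=\E[\varphi_j(h,\sqrt v\xi)]$, turns these into $e^{G_t(H)}$ and $F_t(H)$, the latter by Gaussian integration by parts.

To bound the cost of this replacement, let $\varphi:=\varphi_j-\bar\varphi_j$.
Uniformly in $t$ we have $|\varphi|+|\nabla\varphi|\le C(1+|h|+|u|)^2$.
With $X'$ an independent copy of $X$,
\[
\E_\gamma\big[(\E_t\varphi(H,u))^2\big]=\E_{X,X'}\,\E_\gamma[\varphi(H,u)\varphi(H,u')].
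\]
Given $X$ and $X'$, the vector $(H,u,u')$ is centred Gaussian, and its covariance $\Sigma$ is $d^{-1}$ times the Gram matrix of $(\mu,X-m,X'-m)$.
The inner expectation would vanish if $\Sigma$ were $\Sigma_0:=\operatorname{diag}(|\mu|^2/d,v,v)$.
By \eqref{eq: poincare}, $\E_{X,X'}\|\Sigma-\Sigma_0\|^2\le C/d$.
The moments of $\|\Sigma\|$ are bounded, by \Cref{lem: stable}(i) with $t'=0$.
Couple the two Gaussian vectors through the square roots of their covariances, and use $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}$.
This bounds the last display by $Cd^{-1/4}$.

By Jensen's inequality, both $\E_t[\varphi_1]$ and $\bar\varphi_1$ are at least $\exp(-2-|H|-|a|)$, and the reciprocal of this quantity is bounded in $L^2(\gamma)$.
Since $|\bar\varphi_2/\bar\varphi_1|\le1$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection{Test Vectors}

Fix $T\in(0,1]$ and let $\rho:=d^{-1/40}$.
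With $M=A$, define
\[
\Gamma(\omega,t):=\E_\gamma\big[e^{\ii\omega H(T)}F_t(H(t))\big].
\]
This is a nonlinear function of $\mu(t)$.
The key to the lower bounds is that, along the tempering path, it is reproduced by a linear functional of $\mu(t)$.

\begin{lemma}[Test vectors]
\label{lem: test}
There is an event $\cG'\subset\cG\cap\{|x^\star|^2\le2d\}$, determined by $(A,x^\star)$ and with $\P(\cG')\to1$, on which the following holds.
For each real $\omega$ with $|\omega|\le\log d$ there is $U_\omega\in\CC^d$ with
\[
|U_\omega|\le Cd^{-1/2},\qquad\sup_{t\in[0,1]}|U_\omega^\top\mu(t)-\Gamma(\omega,t)|\le C\rho.
\]
\end{lemma}
\begin{proof}
Condition on $x^\star$ with $|x^\star|^2\le2d$.
Let a superscript $(i)$ indicate that row $i$ has been deleted, and put
\[
h_i(t):=a_i^\top\mu^{(i)}(t),\qquad U_\omega:=\frac1n\sum_{i=1}^n\kappa(a_i)\,e^{\ii\omega h_i(T)}\,a_i .
\]
By Chebyshev's inequality, $\sum_i\kappa(a_i)^2\le Cn$ with probability tending to one.
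On $\cG$ this gives $|U_\omega|\le Cd^{-1/2}$ for every $\omega$.

Fix $\omega$ and $t>0$, and let $\zeta_i:=\kappa(a_i)e^{\ii\omega h_i(T)}F_t^{(i)}(h_i(t))-\Gamma^{(i)}(\omega,t)$.
Then $U_\omega^\top\mu(t)-\Gamma(\omega,t)$ is the average over $i$ of
\[
\kappa(a_i)e^{\ii\omega h_i(T)}\{a_i^\top\mu(t)-F_t^{(i)}(h_i(t))\}+\{\Gamma^{(i)}(\omega,t)-\Gamma(\omega,t)\}+\zeta_i .
\]
On $\cG$, the first term has $L^1$ norm at most $Cd^{-1/8}$ by \Cref{lem: cavity}, and the second is at most $C(1+|\omega|)d^{-1/2}$ by \Cref{lem: stable}(ii).

The variable $\zeta_i$ is bounded in $L^2$ and has mean zero given the other rows.
Let $\zeta_1'$ be $\zeta_1$ computed with row 2 deleted, so that $\E[\zeta_1'\bar\zeta_2]=0$.
This deletion moves $v^{(1)}$ by at most $2|a_2|/\sqrt d$, and moves $\mu^{(1)}$ by a vector of length at most $|a_2|$ that is independent of $a_1$.
It thus moves $h_1(t)$ and $h_1(T)$ by $O(d^{-1/2})$ in each $L^p$.
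H\"older's inequality gives $|\E[\zeta_1\bar\zeta_2]|=|\E[(\zeta_1-\zeta_1')\bar\zeta_2]|\le C(1+|\omega|)d^{-1/2}$, and the same bound follows for $\E|n^{-1}\sum_i\zeta_i|^2$.
Altogether,
\[
\E\big[1_\cG\,|U_\omega^\top\mu(t)-\Gamma(\omega,t)|\big]\le Cd^{-1/8}.
\]

Apply Markov's inequality at level $\rho$ on a grid of mesh $\rho$ in $[-\log d,\log d]\times(0,1]$.
The total failure probability is at most $C\rho^{-3}d^{-1/8}\log d\to0$.
On $\cG$, the function $\Gamma$ is $C$-Lipschitz in both arguments and $U_\omega^\top\mu(t)$ is $C$-Lipschitz in $t$.
For $\omega$ off the grid, redefine $U_\omega$ to be the vector at the nearest grid point.
\end{proof}

\subsubsection{Turning of the Posterior Mean}

\begin{lemma}[The mean turns]
\label{lem: turn}
Let $d$ be large, suppose that $\cG'$ holds, and let $M$ be $A$ with at most $d^{1/20}$ rows deleted.
Then, for all $t\in[0,1]$,
\begin{align}
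|\mu(t)|\ge c\sqrt d,\qquad\text{and}\qquad\dist(\mu(T),\R\mu(t))\ge c\,|T-t|\sqrt d\quad\text{if }|T-t|\ge1/\log d. \label{eq: turn}
\end{align}
\end{lemma}
\begin{proof}
Deleting the rows moves $\mu$ by at most $\Lambda d^{1/20}$, so it is enough to treat $M=A$.
Let $s(t):=|\mu(t)|/\sqrt d\le C$.
By compactness, $\Gamma(0,t)=v(t)\,\E[\phi_{t,v(t)}(ts(t)\xi)]\ge c$.
Testing against $U_0$ gives $s(t)\ge c$.
For the unit vectors $\hat\mu(t):=\mu(t)/|\mu(t)|$, it also gives $|\hat\mu(T)+\hat\mu(t)|\ge c$.
Let $\varepsilon:=|\hat\mu(T)-\hat\mu(t)|$.
Since $\dist(\hat\mu(T),\R\hat\mu(t))=\frac12\varepsilon\,|\hat\mu(T)+\hat\mu(t)|$, it suffices to prove that
\begin{align}
|T-t|\le C(\varepsilon+\rho). \label{eq: turn goal}
\end{align}

For a parameter $\theta=(t,v,s)$ define
\[
\Xi_\theta(x):=(v/s)\,\phi_{t,v}(tsx),\qquad\mathcal T_\theta(\nu):=\E[e^{\ii\nu\xi}\,\Xi_\theta(\xi)],\quad\nu\in[-1,1],
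\]
and write $\theta(t):=(t,v(t),s(t))$.
The variables $\xi_t:=H(t)/s(t)$ are standard normal, with $\E_\gamma(\xi_t-\xi_T)^2=\varepsilon^2$.
For $\omega=\nu/s(T)$, \Cref{lem: test} gives
\[
\sqrt d\;U_\omega^\top\hat\mu(t)=\E_\gamma\big[e^{\ii\nu\xi_T}\{\xi_t+\Xi_{\theta(t)}(\xi_t)\}\big]+O(\rho)=\E[e^{\ii\nu\xi}\xi]+\mathcal T_{\theta(t)}(\nu)+O(\varepsilon+\rho).
\]
Subtracting the same identity at $T$ yields $\|\mathcal T_{\theta(T)}-\mathcal T_{\theta(t)}\|_\infty\le C(\varepsilon+\rho)$.
So \eqref{eq: turn goal} follows from the deterministic claim that
\begin{align}
\|\mathcal T_{\theta'}-\mathcal T_\theta\|_\infty\ge c\,|\theta'-\theta| \label{eq: embed}
\end{align}
for $\theta$ and $\theta'=(T,v',s')$ in a given compact box in $[0,1]\times(0,1]\times(0,\infty)$.

If \eqref{eq: embed} fails, take a convergent sequence of pairs along which the ratio of the two sides tends to zero.
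The map $\theta\mapsto\mathcal T_\theta$ is continuously differentiable.
So in the limit either $\mathcal T_\theta=\mathcal T_{\theta'}$ with $\theta\ne\theta'$, or the derivative of $\mathcal T$ at $\theta'$ vanishes in some non-zero direction.
These transforms are entire in $\nu$, so by Fourier uniqueness the same alternative holds for $\Xi$.

To rule out both cases, let $W:=e^{\sqrt v\xi}$ and observe that
\[
e^h\phi_{t,v}(h)=\frac{\E[W(1+\eta W)^{-1-t}]}{\E[(1+\eta W)^{-t}]}\bigg|_{\eta=e^{-h}},\qquad
\phi_{t,v}(h)=\frac{\E[W^t(1+\eta W)^{-1-t}]}{\E[W^t(1+\eta W)^{-t}]}\bigg|_{\eta=e^{h}}.
\]
Both fractions are smooth in $(t,v,\eta)$ up to $\eta=0$, where they equal $e^{v/2}$ and $1$.
Hence, for $t>0$,
\[
\log\Xi_\theta(x)=\begin{cases}\log(v/s)+v/2-tsx+o(1),&x\to+\infty,\\ \log(v/s)+o(1),&x\to-\infty,\end{cases}
\]
and these expansions may be differentiated in $\theta$.
The map $\theta\mapsto(\log(v/s),v,ts)$ is injective with invertible Jacobian.
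This excludes both cases, except that of a limit $\theta$ with $t=0$.
But then $\Xi_\theta$ is constant and $\Xi_{\theta'}$ is not.
\end{proof}

Under $\gamma$, the variable $H(T)$ is a multiple of $H(t)$ plus an independent centred Gaussian of variance $\dist(\mu(T),\R\mu(t))^2/d$.
So whenever \eqref{eq: turn} holds and $|T-t|\ge\Delta\ge1/\log d$,
\begin{align}
\big|\E_\gamma[e^{\ii\omega H(T)}f(H(t))]\big|\le e^{-c\omega^2\Delta^2}\,\E_\gamma|f(H(t))|\qquad\text{for every integrable }f. \label{eq: past}
\end{align}

\subsubsection{Complex Poles}

At $t=T$ there is no Gaussian decay in $\omega$, because $\phi$ has poles.

\begin{lemma}[Slow Fourier decay]
\label{lem: pole}
Let $(v,s)$ range over a compact subset of $(0,\infty)^2$, on which $C$ may depend.
For each $\Omega\ge1$ there is $\omega\in[\Omega,C\Omega]$ with $|\E[e^{\ii\omega s\xi}\phi_{T,v}(Ts\xi)]|\ge e^{-C\Omega}$.
\end{lemma}
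\begin{proof}
Let $\psi(z):=\Psi_{T,v}(Tz)$, so that $\psi'(z)/\psi(z)=T^2\phi_{T,v}(Tz)$.
As the Gaussian convolution of a bounded function, $\psi$ is entire of order at most two.
On $\R$ it increases from $0$ to $1$, so it is not the exponential of a polynomial.
By Hadamard's theorem it has a zero.
Choose a circle $|z|=R$ that encloses a zero and passes through none.
The same circle works for nearby $v$, so by compactness we may assume that $R$ is fixed and that $|\psi|\ge c$ on the circle.

For $|\im u|\le1$ we have $|\arg\sigma(u)|\le1$ and $|\beta(u)|\le1$.
Hence $\psi\neq0$ and $|\psi'/\psi|\le1/\cos1$ on the strip $|\im z|\le1$.
Let $\varrho$ be the density of $\mathcal N(0,s^2)$, let $f:=\varrho\,\psi'/\psi$, and let $\hat f(\omega):=\int e^{\ii\omega x}f(x)\,\dd x$.
Shifting the contour gives $|\hat f(\omega)|\le Ce^{-|\omega|}$.
Put
\[
\delta:=\max_{\omega\ge\Omega}|\hat f(\omega)|\le1,\qquad f_\Omega(z):=\frac1{2\pi}\int_{-\Omega}^\Omega\hat f(\omega)e^{-\ii\omega z}\,\dd\omega .
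\]
As $|\hat f|$ is even, $|f-f_\Omega|\le\int_\Omega^\infty\min(\delta,Ce^{-\omega})\,\dd\omega\le C\sqrt\delta$ on $\R$.
The entire function $g:=\varrho\psi'-\psi f_\Omega$ is thus bounded by $C\sqrt\delta$ on $\R$, and by $Ce^{2R\Omega}$ on $|z|\le2R$.
The two-constants theorem, applied on each half-disc, gives $|g|\le C\delta^ce^{2R\Omega}$ on $|z|\le R$.
Since $f_\Omega/\varrho$ is entire, the argument principle yields
\[
2\pi\le\bigg|\oint_{|z|=R}\frac{\psi'}{\psi}\,\dd z\bigg|=\bigg|\oint_{|z|=R}\frac{g}{\varrho\psi}\,\dd z\bigg|\le C\delta^ce^{2R\Omega}.
\]
So $\delta\ge e^{-C\Omega}$.
The bound $|\hat f(\omega)|\le Ce^{-\omega}$ then forces the maximiser to be at most $C\Omega$.
\end{proof}

\subsection{Proof of the Upper Bound in \Cref{thm: gevrey}}
\label{app: gevrey}

We extend \eqref{eq: langevin} to complex $t$.
The extension is not holomorphic, but its $\bar\partial$ derivative will be shown to have size $e^{-c/(\im t)^2}$.

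\subsubsection{Dynamics at Complex Temperature}

For $r\in(0,1/2]$, let $\chi$ be a smooth odd function with $\chi(y)=y$ on $[-r,r]$, which is constant for $y\ge2r$ and has $0\le\chi'\le1$.
Define
\[
b(x+\ii y):=\beta(x+\ii\chi(y)),\qquad\mathcal D:=\{t\in\CC:\dist(t,[0,1])\le r\}.
\]
The function $b$ and its derivatives are bounded.
Its real-linear derivative is
\[
Db(x+\ii y)[z]=\beta'(x+\ii\chi(y))\,(\re z+\ii\chi'(y)\im z),
\]
which is complex-linear when $|y|\le r$.
For $t\in\mathcal D$, the number $t\beta'(x+\ii\chi(y))$ is within $C_0r$ of a non-positive real, where $C_0$ is absolute.
Hence $\re(\bar z\,t\,Db[z])\le C_0r|z|^2$.
Fix $r$ so that $C_0r\Lambda^2\le1/2$.

Let $O_\tau:=X_\tau(0)$, a real Ornstein--Uhlenbeck process.
For $t\in\mathcal D$ define $X_\tau(t):=O_\tau+Y_\tau(t)$, where
\begin{align}
\dot Y=-Y+tM^\top b(M(O+Y)),\qquad Y_0=0, \label{eq: ode}
\end{align}
with $M=A$, and the dot denotes $\partial_\tau$.
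This agrees with \eqref{eq: langevin} for $t\in[0,1]$, is real for real $t$, and is smooth in $(\re t,\im t)$.

If $\|M\|\le\Lambda$, the derivative $\mathcal L$ in $Y$ of the right side of \eqref{eq: ode} satisfies $\re(\bar z^\top\mathcal Lz)\le-|z|^2/2$.
This yields the following \emph{contraction principle}, both for \eqref{eq: ode} and for its linearisation along any path.
If two solutions start at zero and have additive forcing terms that differ by $\mathcal F$, then at time $\tau$ they differ by at most
\[
\int_0^\tau e^{-(\tau-\tau')/2}|\mathcal F_{\tau'}|\,\dd\tau'.
\]
By Minkowski's inequality, an $L^p$ bound on $|\mathcal F|$ that is uniform in time passes to the difference.
All bounds below are uniform in $\tau\ge0$ and $t\in\mathcal D$.

For $\vartheta\in\{1,\ii\}$, let $P^\vartheta$ be the derivative of $Y$ with respect to $t$ in the direction $\vartheta$.
It solves
\begin{align}
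\dot P=-P+tA^\top Db(AX)[AP]+\vartheta A^\top b(AX). \label{eq: P}
\end{align}
On $\cG$ we have $|Y|\le C\sqrt d$ because $b$ is bounded, and $|P^\vartheta|\le C\sqrt d$ by contraction.

\begin{lemma}[Linear predictors have sub-Gaussian velocity]
\label{lem: velocity}
For all $j\le n$ and $p\ge2$, we have $\|1_\cG\,a_j^\top P^\vartheta\|_{L^p}\le C\sqrt p$.
\end{lemma}
\begin{proof}
For $p>d$ the deterministic bound suffices, so let $p\le d$.
Write $a=a_j$ and $P=P^\vartheta$.
Let $M$ be $A$ without row $j$, and let $X^-,Y^-,P^-$ be the corresponding processes.
Condition on $x^\star$, $O$ and $M$, with $\|M\|\le\Lambda$.
The leave-one-out processes are then fixed, and $a$ has density at most $2$ relative to $\gamma$.
In particular $\|a^\top P^-\|_{L^p}\le C\sqrt p$.

Let $\odot$ be the coordinatewise product and $|\cdot|_4$ the $\ell_4$ norm.
For a fixed real-linear map $L:\R^d\to\CC^{n-1}$ and a fixed $y\in\CC^{n-1}$,
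\begin{align}
\big\|\,|La\odot y|\,\big\|_{L^p}\le C\|L\|\,|y|\sqrt{p/d},\qquad\big\|\,|La|_4\,\big\|_{L^{2p}}^2\le C\|L\|^2\sqrt{p/d}. \label{eq: gauss}
\end{align}
The first bound holds because each coordinate of $La$ has $L^p$ norm at most $C\|L\|\sqrt{p/d}$.
For the second, $\E_\gamma|La|_4^4\le C\|L\|^4/d$ and $a\mapsto|La|_4$ is $\|L\|$-Lipschitz.
Gaussian concentration then bounds the left side by $C\|L\|^2(d^{-1/2}+p/d)$.

The process $Y$ solves \eqref{eq: ode} for the matrix $M$ with the forcing term $f_\tau a$, where $f_\tau:=tb(a^\top X_\tau)$ is a bounded scalar.
So $\delta:=Y-Y^-$ satisfies $|\delta|\le C$ on $\cG$.
Let $\tilde\delta$ solve the linearisation along $Y^-$ with the same forcing term.
That is,
\[
\tilde\delta_\tau=\int_0^\tau\big\{\re f_{\tau'}\;\mathcal S_{\tau,\tau'}[a]+\im f_{\tau'}\;\mathcal S_{\tau,\tau'}[\ii a]\big\}\,\dd\tau',
\]
where the real-linear propagator $\mathcal S$ does not depend on $a$ and $\|\mathcal S_{\tau,\tau'}\|\le e^{-(\tau-\tau')/2}$.
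Bounding $|f|$ by a constant and applying \eqref{eq: gauss} under the integral gives
\[
\big\|\,|M\tilde\delta\odot MP^-|\,\big\|_{L^p}\le C\sqrt p,\qquad\big\|\,|M\tilde\delta|_4^2\,\big\|_{L^p}\le C\sqrt{p/d}.
\]
By Taylor's theorem, $Y^-+\tilde\delta$ solves the same forced equation as $Y$, up to a further forcing term of size $C|M\tilde\delta|_4^2$.
Contraction gives $\|\,|\delta-\tilde\delta|\,\|_{L^p}\le C\sqrt{p/d}$.
Since $|MP^-|\le C\sqrt d$, we conclude that
\[
\big\|\,|M\delta\odot MP^-|\,\big\|_{L^p}\le C\sqrt p.
\]
Finally, on $\cG$, the process $P^-$ solves \eqref{eq: P} up to a forcing term of size
\[
C\big(1+|\delta|+|a^\top P^-|+|M\delta\odot MP^-|\big).
\]
Contraction gives $\|1_\cG|P-P^-|\,\|_{L^p}\le C\sqrt p$, and $|a^\top P|\le|a^\top P^-|+\Lambda|P-P^-|$ on $\cG$.
\end{proof}

\subsubsection{From Almost Holomorphic to Gevrey}

Let $t\in\mathcal D$ have imaginary part $\eta$, and let $I_j:=1\{|\im a_j^\top X|>r\}$.
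The quantity $\im a_j^\top X$ is the integral of $\im a_j^\top P^\ii$ along the vertical segment from $\re t$ to $t$.
By \Cref{lem: velocity}, its $L^p$ norm on $\cG$ is at most $C|\eta|\sqrt p$ for all $p\ge2$.
Hence $\E[1_\cG I_j]\le Ce^{-c/\eta^2}$.
By Cauchy--Schwarz and \Cref{lem: velocity} with $p=4$, the quantity
\[
\mathcal B:=\Big(\sum_jI_j\,|a_j^\top P^\ii|^2\Big)^{1/2}\qquad\text{satisfies}\qquad\|\mathcal B\|_*\le Ce^{-c/\eta^2}.
\]
Now $2\bar\partial Y=P^1+\ii P^\ii$.
In this combination the last terms of \eqref{eq: P} cancel.
So $2\bar\partial Y$ solves the linearised equation with the forcing term
\[
tA^\top\big\{\ii\,Db(AX)[AP^\ii]-Db(AX)[\ii AP^\ii]\big\}.
\]
The $j$th coordinate in braces vanishes when $I_j=0$, so on $\cG$ this term has size at most $C\mathcal B$.
Contraction gives
\begin{align}
\|Y(t)\|_*\le C,\qquad\|\bar\partial Y(t)\|_*\le Ce^{-c/\eta^2}. \label{eq: dbar}
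\end{align}
Moreover, on $\cG$ all the $I_j$ vanish when $|\eta|<c/\sqrt d$, so $Y$ is holomorphic in this thin strip.
We may therefore differentiate the Cauchy--Pompeiu formula at a point $t\in[0,1]$:
\[
\frac{\partial_t^kY(t)}{k!}=\frac1{2\pi\ii}\oint_{|z-t|=r}\frac{Y(z)\,\dd z}{(z-t)^{k+1}}-\frac1\pi\iint_{|z-t|<r}\frac{\bar\partial Y(z)\,\dd^2z}{(z-t)^{k+1}} .
\]
By \eqref{eq: dbar}, the right side has norm at most $Cr^{-k}+C\sup_{\eta>0}\eta^{-k-1}e^{-c/\eta^2}\le C^k\sqrt{k!}$.
This is the bound on $\partial_t^kX_\tau(t)$.

For the log-likelihood, let $l(x+\ii y):=\log\sigma(x+\ii\chi(y))$ and
\[
\tilde\ell(t):=d^{-1/2}\sum_j\{l(a_j^\top X)-l(a_j^\top O)\}.
\]
The function $l$ is Lipschitz, and holomorphic for $|y|<r$.
So on $\cG$ we have $|\tilde\ell|\le C|Y|$ and $|\bar\partial\tilde\ell|\le C(|\bar\partial Y|+\mathcal B)$.
Thus $\tilde\ell$ satisfies \eqref{eq: dbar}, and the same derivative bound follows.

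Finally fix $A$ with $\|A\|\le\Lambda$.
The functions $\E[Y_\tau(t)\mid A]$ and $\E[\tilde\ell_\tau(t)\mid A]$ are holomorphic in the thin strip, and bounded there uniformly in $\tau$.
As $\tau\to\infty$ they converge on $[0,1]$ to $m(t)$ and $d^{-1/2}(\E_t[\ell]-\E_0[\ell])$.
By Vitali's theorem their derivatives converge as well.
Jensen's inequality and Fatou's lemma give the remaining two bounds. \qed

\subsection{Proof of \Cref{thm: zeros}}
\label{app: zeros}

The idea is that, in the absence of zeros, $\log Z$ could be extrapolated more accurately than the randomness of the data allows.
The rule \eqref{eq: rule} is exact for polynomials of degree $J$, and
\begin{align}
\sum_{j=0}^J|w_j|\le\frac{(2J)!}{J!}\sum_{j=0}^J\frac1{j!\,(J-j)!}=\binom{2J}J2^J\le8^J. \label{eq: weights}
\end{align}
Let $J:=\lfloor\delta\log d\rfloor$ and $\Delta:=K/\sqrt J$.
The constants $K$, $\delta$ and $K'$ will be chosen in that order.
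Translate the nodes to $t_j:=T-\Delta(1+j/J)$, which are positive for large $d$, and set
\[
S(A):=\log Z(T)-\sum_{j=0}^Jw_j\log Z(t_j).
\]

\paragraph{Step 1: one observation changes $S$.}
Let $n':=\lfloor d^{1/20}\rfloor$, and let $M$ consist of the first $n-n'$ rows of $A$.
In Steps 1 and 2, the quantities $\mu$, $v$, $H$ and $G_t$ refer to $M$.
We condition on $(M,x^\star)$, and assume that $\|M\|\le\Lambda$, that $|x^\star|^2\le2d$, and that \eqref{eq: turn} holds.
By \Cref{lem: turn}, this has probability tending to one.

Let $s:=|\mu(T)|/\sqrt d$, take $\omega$ from \Cref{lem: pole} with $\Omega=J$, and define
\[
\Phi(a):=G_T(H(T))-\sum_jw_jG_{t_j}(H(t_j)),\qquad\Theta(a):=\big(H(T)/s^2-\ii\omega\big)e^{\ii\omega H(T)}.
\]
Gaussian integration by parts gives $\E_\gamma[\Theta]=0$ and
\[
\E_\gamma[\Theta\,G_t(H(t))]=\frac{\mu(t)^\top\mu(T)}{|\mu(T)|^2}\;t^2\;\E_\gamma\big[e^{\ii\omega H(T)}\phi_{t,v(t)}(tH(t))\big].
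\]
By \Cref{lem: pole}, \eqref{eq: past} and \eqref{eq: weights}, we obtain $|\E_\gamma[\Theta\Phi]|\ge T^2e^{-CJ}-C8^Je^{-cK^2J}$.
Fix $K$ large enough that this is at least $e^{-C_1J}$, where $C_1$ does not depend on $\delta$.

Let $a,a'$ be independent, with the law of $a_n$ given $x^\star$.
Then
\[
\E_\gamma[\Theta\Phi]=\E\big[\kappa(a)\Theta(a)\{\Phi(a)-\Phi(a')\}\big].
\]
Here $\|\kappa\Theta\|_{L^4}\le CJ$, and $\|\Phi\|_{L^4}\le C8^J$ because $|G_t(h)|\le2+|h|$.
So for any $\lambda>0$,
\[
e^{-C_1J}\le CJ\lambda+CJ8^J\,\P(|\Phi(a)-\Phi(a')|>\lambda)^{1/2}.
\]
It follows that $\P(|\Phi(a)-\Phi(a')|>\lambda)\ge\lambda$ for $\lambda:=e^{-C_2J}$, where $C_2$ does not depend on $\delta$.
Fix $\delta$ small enough that $\lambda\ge d^{-1/40}$ and $8^J\le d^{1/40}$.

\paragraph{Step 2: $S$ is not small.}
Write $Q(V):=\sup_x\P(x\le V\le x+\lambda)$.
Step 1 gives $Q(\Phi(a))^2\le1-\lambda$, so $1-Q(\Phi(a))\ge\lambda/2$.
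The Kolmogorov--Rogozin inequality \citep{rogozin} states that independent copies $V_i$ of $V$ satisfy $Q(V_1+\dots+V_k)\le C\{k(1-Q(V))\}^{-1/2}$.
Hence
\[
Q\Big(\sum_{i>n-n'}\Phi(a_i)\Big)\le C(n'\lambda)^{-1/2}\to0.
\]
Append the last $n'$ rows one at a time.
At each step apply \Cref{lem: cavity}, and then use \Cref{lem: stable}(ii) to replace the current $\mu$ and $v$ by those of $M$.
This gives
\[
\E\Big[1_\cG\,\Big|S(A)-S(M)-\sum_{i>n-n'}\Phi(a_i)\Big|\Big]\le C8^Jn'\big(d^{-1/8}+n'd^{-1/2}\big)\le Cd^{-1/20}=o(\lambda).
\]
Since also $1/d=o(\lambda)$, we conclude that $\P(|S(A)|\le1/d)\to0$.

\paragraph{Step 3: without zeros, $S$ is small.}
Let $\eta:=K'\Delta$ with $K'\ge4$, and let $d$ be so large that $\eta<T$.
Suppose that $\cG$ holds and that $Z$ has no zero in $|t-T|<\eta$.
Then $\log Z$ is holomorphic on this disc.
Its real part is non-positive, since $|Z(t)|\le Z(\re t)\le1$.
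Also $|\log Z(T)|\le\E_0|\ell|\le Cd$ by Jensen's inequality.
Carath\'eodory's inequality therefore bounds the $k$th Taylor coefficient of $\log Z$ at $T$ by $Cd\,\eta^{-k}$.
The terms of degree at most $J$ do not contribute to $S$, so
\[
|S(A)|\le Cd\;8^J(2/K')^{J+1}\le1/d
\]
once $K'$ is large enough.
By Step 2, the probability of this tends to zero.
Since $\eta\le C/\sqrt{\log d}$, the first claim follows.
The second holds because a zero of $Z$ is a pole of $Z'/Z$. \qed

\subsection{Proof of \Cref{thm: risk}}
\label{app: risk}

\subsubsection{Upper Bound}

Let $F$ be $m$ or $X_\tau$.
Expand $F$ to order $J$ about $t=1$, with the remainder in integral form.
By \Cref{thm: gevrey} and \eqref{eq: weights}, there is $c_1\in(0,1/4]$ such that
\begin{align}
\Big\|F(1)-\sum_jw_jF(t_j)\Big\|_*\le8^J(2C\Delta)^{J+1}\sqrt{(J+1)!}\le e^{-(J+1)}\qquad\text{for }1\le J\le c_1/\Delta^2. \label{eq: bias}
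\end{align}
Take $J:=\min\{\lfloor c_1/\Delta^2\rfloor,\lfloor(\log N)/10\rfloor\}$.
If $J=0$, the estimator $\hat m=0$ satisfies (i).
Otherwise, estimate each $m(t_j)$ by the mean of $\lfloor N/(J+1)\rfloor$ draws, and apply \eqref{eq: rule}.
The bias is at most $e^{-c_1/\Delta^2}+N^{-1/10}$.
Since $\Cov_t(X)\preceq I$, the variance per coordinate is at most $64^J\cdot2(J+1)/N\le CN^{-1/2}$.
This proves (i).

\subsubsection{Lower Bound}

It is enough to consider deterministic estimators.
In this part, $t_1,\dots,t_N$ are the temperatures that the estimator selects, and $\Pi$ is the orthogonal projection onto the span of $X_1,\dots,X_N$.

\paragraph{Step 1: nothing is learned outside the span.}
The law of $A$ is invariant under right multiplication by orthogonal matrices, and so are $Z$ and $\cG$.
The joint density of $(A,X_1,\dots,X_N)$ is the density of $A$ multiplied by
\[
\prod_{j=1}^Np_0(X_j)\,e^{t_j\ell(X_j)}/Z(t_j).
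\]
For fixed $X_1,\dots,X_N$, the reflection $A\mapsto A(2\Pi-I)$ preserves Lebesgue measure and every $AX_j$.
It thus preserves every $t_j$, the joint density, and $\hat m$.
It sends $m(1)$ to $(2\Pi-I)m(1)$.
Hence $\|\hat m-m(1)\|_*=\|\hat m-(2\Pi-I)m(1)\|_*$, and the triangle inequality gives
\begin{align}
\|\hat m-m(1)\|_*\ge\|(I-\Pi)m(1)\|_*. \label{eq: reflect}
\end{align}

\paragraph{Step 2: a test vector.}
Take $T=1$ and $\Omega:=K(\Delta^{-1}\sqrt{\log N}+\Delta^{-2})$, where $K$ is a large constant.
The constant $c$ in the hypothesis of (ii) is chosen after $K$.
Since $\Omega\le2K(\log N+\Delta^{-2})$ and $\Delta\le1$, we may assume that $d$ is as large as we wish, and that $\Omega$ and $\log N$ are as small a fraction of $\log d$ as we wish.
In particular $\P(\cG')\ge1/2$ and $\Delta\ge1/\log d$.

Condition on $(A,x^\star)$ in $\cG'$.
Take $\omega\in[\Omega,C\Omega]$ from \Cref{lem: pole}, with $v=v(1)$ and $s=|\mu(1)|/\sqrt d$, and let $U:=U_\omega$.
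The linear part of $F_1$ contributes a term of modulus $s^2\omega e^{-s^2\omega^2/2}$ to $\Gamma(\omega,1)$, which is negligible for large $K$.
So \Cref{lem: test,lem: pole} and \eqref{eq: past} give
\begin{align}
|U^\top m(1)|\ge e^{-C_1\Omega}-C\rho,\qquad\sup_{t\le1-\Delta}|U^\top m(t)|\le C\big(e^{-c\Omega^2\Delta^2}+\rho\big), \label{eq: certificate}
\end{align}
with constants that do not depend on $K$.

\paragraph{Step 3: the projection has small coefficients.}
Let $V_j:=X_j-m(t_j)$.
Given the earlier draws, $V_j$ has mean zero and covariance at most $I$.
So $\E(V_k^\top V_j)^2\le d$ for $j\ne k$, and $\E(|V_k|^2-dv(t_k))^2\le4d$ by \eqref{eq: poincare}.
Although $t_j$ may depend on $V_k$, we have $|V_k^\top m(t_j)|\le\int_0^1|V_k^\top m'(t)|\,\dd t$, whose second moment is at most $Cd$.
The matrix $\mathcal M:=(V_k^\top X_j/d)_{k,j\le N}$ therefore satisfies
\[
\E\|\mathcal M-\operatorname{diag}(v(t_k))\|^2\le CN^2/d .
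\]
Also $\E\sum_j|U^\top V_j|^2\le CN/d$.
Thus, with probability at least $1/2$, the least singular value of $\mathcal M$ is at least $c$, and $|V_j|\le2\sqrt d$ and $|U^\top V_j|\le\rho$ for every $j$.

On this event, write $\Pi m(1)=\sum_ju_jX_j$.
Then $|(\mathcal Mu)_k|=|V_k^\top\Pi m(1)|/d\le C$ for each $k$.
Hence $|u|\le C\sqrt N$ and $\sum_j|u_j|\le CN$.

\paragraph{Step 4: conclusion.}
On the same event, \eqref{eq: certificate} gives
\[
Cd^{-1/2}|(I-\Pi)m(1)|\ge\Big|U^\top m(1)-\sum_ju_jU^\top X_j\Big|\ge e^{-C_1\Omega}-CNe^{-c\Omega^2\Delta^2}-CN\rho .
\]
We have $\Omega\ge K$ and $\Omega^2\Delta^2\ge\max\{K^2\log N,K\Omega\}$, so the second term is at most $\frac14e^{-C_1\Omega}$ for large $K$.
The same is true of the third term, because $\Omega$ and $\log N$ are small fractions of $\log d$.
Thus $|(I-\Pi)m(1)|\ge e^{-C\Omega}\sqrt d$ on a subset of $\cG$ of probability at least $1/4$.
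With \eqref{eq: reflect}, this proves (ii). \qed

\subsubsection{Optimality of the Exponent in \Cref{thm: gevrey}}

Suppose that $\|m^{(k)}(t)\|_*\le C^k(k!)^{1+\varsigma}$ for all $d$, $k$ and $t$, where without loss of generality $0<\varsigma<1/2$.
The argument for \eqref{eq: bias} then gives a bias of at most $e^{-(J+1)}$ with $J=\lfloor c\Delta^{-1/\varsigma}\rfloor$.
With $N=\lceil e^{10J}\rceil$, the proof of (i) gives $R_d(N,\Delta)\le Ce^{-J}$ for every $d$.
For large $d$, part (ii) gives $R_d(N,\Delta)\ge\exp\{-C(\Delta^{-1}\sqrt J+\Delta^{-2})\}$.
These bounds are incompatible as $\Delta\to0$, because $J\Delta^2\to\infty$. \qed

\subsection{Proofs of the Corollaries}
\label{app: corollaries}

\begin{proof}[Proof of \Cref{cor: horizon}]
Let $q:=\log(1/\epsilon)$ and $N:=\lceil\epsilon^{-K}\rceil$.
For $\Delta=c/\sqrt q$ with $c$ and $\epsilon$ small, each term in \Cref{thm: risk}(i) is at most $\epsilon/2$.
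For $\Delta=C_K/\sqrt q$ with $C_K$ large, the hypothesis of \Cref{thm: risk}(ii) follows from $d\ge\epsilon^{-C_K}$.
The risk is then at least $\exp\{-Cq(\sqrt{K+1}/C_K+1/C_K^2)\}>\epsilon$.
Finally, $R_d(N,\Delta)$ is non-decreasing in $\Delta$.
\end{proof}

\begin{proof}[Proof of the bound in \Cref{rem: is}]
By \eqref{eq: poincare} and \Cref{lem: turn}, $\Var_t(\ell)\ge c|\mu(t)|^2\ge cd$ on $\cG'$.
Hence $\mathrm{KL}(p_1\,\|\,p_{1-\Delta})=\int_{1-\Delta}^1(t-1+\Delta)\Var_t(\ell)\,\dd t\ge cd\Delta^2$.
The effective sample size fraction is $1/\E_1[p_1/p_{1-\Delta}]$, which is at most $e^{-\mathrm{KL}}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of \Cref{cor: samples}]
Apply \eqref{eq: bias} with $F=X_\tau$.
Given the data, the law of $X_\tau(1)$ is within $e^{-\tau}W_2(p_0,p_1)$ of $p_1$ in $W_2$.
On $\cG$ we have $W_2(p_0,p_1)\le C\sqrt d$ by \Cref{lem: stable}(i).
\end{proof}

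\begin{proof}[Proof of \Cref{cor: thermo}]
Let $k:=\lceil\log(2d/\epsilon)\rceil$, and let $C$ be the constant in \Cref{thm: gevrey}.
Split $[0,1]$ into $\lceil eC\sqrt k\rceil$ equal intervals, and use the $k$-point Gauss--Legendre rule on each.
On each interval, the integrand differs from its Taylor polynomial of degree $k-1$ by at most $d\,C^k\sqrt{k!}\,(eC\sqrt k)^{-k}\le de^{-k}$, in $L^2$ on $\cG$.
The rule integrates these polynomials exactly and has positive weights with sum one, so its error is at most $2de^{-k}\le\epsilon$ in the same norm.
\end{proof}

\end{document}
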